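\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}
\title{Shorter deadlines can lose fewer jobs: EDF with early discarding or admission control near critical load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among deadline distributions with a given mean, the deterministic one is known to minimize the loss ratio of a firm real time $M/M/1$ queue under first come first served (FCFS) scheduling. Das, Jenkins and Sengupta conjectured the same for preemptive earliest deadline first (EDF) scheduling with early discarding. We ask whether jobs can instead be saved by shortening deadlines at random, independently of the service times, and how many. We answer this for the $M/M/1$ queue near critical load, as the mean deadline $L$, measured in mean service times, tends to infinity. At load one, the loss ratio for the deterministic deadline is asymptotic to $1/(eL)$, while its infimum over all deadline distributions with mean at most $L$ is asymptotic to $\log\log L/(L\log L)$. This holds for EDF with early discarding and for EDF with exact admission control. The infimum is attained asymptotically by cutting the deadlines of a vanishing fraction of the jobs from $L$ to about $\log L$. The same construction shows that the conjecture fails by an unbounded factor. We also find the asymptotic infimum whenever the load tends to one and is at least $1-c\log\log L/L$ for a fixed $c<1$. Under FCFS with either modification, no such gain is possible.
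\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a firm real time system, a job that is not finished by its deadline is lost, and performance is measured by the loss ratio, the long run fraction of lost jobs. A deadline is a constraint, so one expects shorter deadlines to cause more losses. An optimal scheduler must behave in this way, since it can always pretend that a deadline is shorter than it is. A fixed scheduling rule need not.

We consider a single processor. Jobs arrive in a Poisson process of rate $\rho$, and their service times $S$ are exponential with mean one, so that $\rho$ is the load. The relative deadlines $D$ apply to the end of service, and have a distribution $G$ on $(0,\infty)$ with finite mean. All these variables are independent. The values of $S$ and $D$ are revealed when a job arrives, and preemption is free.

Das, Jenkins and Sengupta \cite{djs} compared the First Come First Served (\textit{FCFS}) and preemptive Earliest Deadline First (\textit{EDF}) policies, together with two modifications that use the service times. The early discarding technique (\textit{EDT}) examines a job whenever it starts or resumes service, and drops it if its remaining service time exceeds the time left to its deadline. Exact admission control (\textit{EAC}) admits an arriving job if and only if it and all previously admitted jobs can still be completed on time under the policy in use. For a deterministic deadline, the four modified policies complete the same jobs.

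For plain \textit{FCFS}, Movaghar \cite{mov} showed that the deterministic deadline has the least loss ratio among distributions with a given mean. Conjecture~3 of \cite{djs} asserts this for \textit{EDF-EDT}, on the basis of simulations with mean deadlines up to 16. The same authors later solved the \textit{FCFS-EAC} queue exactly \cite{djsq}, and gave approximations for \textit{EDF-EDT} with exponential and uniform deadlines \cite{djsi}. For plain \textit{EDF} in heavy traffic, Kruk, Lehoczky, Ramanan and Shreve \cite{klrs} proved that the limiting lost work depends on $G$ only through its mean. They take all deadlines to be of the same large order, which in the limit excludes jobs that would be late even in an empty system \cite[Remark~3.9]{klrs}. Such jobs are the source of the effect studied here.

Monotonicity in the deadlines has been proved for queues with impatient customers \cite{be}, and is part of the notion of sustainability for hard real time systems \cite{bb}. Jacobovic and Stiebel \cite{js} found an anomaly of a different kind: restricting arrivals can increase the workload when service times depend on patience. The idea of sacrificing a long job to save several short ones goes back at least to Moore \cite{moore}. However, neither \textit{EDT} nor \textit{EAC} chooses among jobs by size, and our deadlines carry no information about size.

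In this article, we ask how small the loss ratios of \textit{EDF-EDT} and \textit{EDF-EAC} can be made by the choice of $G$ alone, when its mean may not exceed $L$. We find the answer to first order as $L\to\infty$ with the load near one. At $\rho=1$ it is $\log\log L/(L\log L)$ for both policies, which is smaller than the loss ratio for the deterministic deadline by a factor asymptotic to $\log L/(e\log\log L)$. A two-point distribution achieves this, and disproves Conjecture~3 of \cite{djs}. The matching lower bound assumes nothing about the shape of $G$, which may vary arbitrarily with $L$.

Section~\ref{sec:det} examines when the deterministic deadline is best, and gives the counter-examples. Section~\ref{sec:best} determines the least loss ratio. Section~\ref{sec:end} contains an informal explanation and some open questions. The proofs are in the appendices.

\section{Dominance and non-dominance of the deterministic deadline}\label{sec:det}
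As in \cite{djs}, we write $\alpha_{sp}^G$ for the loss ratio of policy $sp$ with deadline distribution $G$. Let $\alpha^{Det}$ be the common loss ratio of the four modified policies when every relative deadline equals $L$. The policies \textit{FCFS-EDT} and \textit{FCFS-EAC} have equal loss ratios for every $G$ \cite[Proposition~8]{djs}, and they behave as one would expect.

\bigskip
\textit{Proposition} 1.
For every $\rho>0$ and every $G$ with mean at most $L$, we have $\alpha_{FCFS\text{-}EAC}^G\ge\alpha^{Det}=1/(1+C)$, where
\[
C=\int_0^L\exp\{(1-\rho)t+\rho(1-e^{-t})\}\,dt.
\]

The workload distribution behind this proposition is known \cite{djsq,gs}, and we include the result as a benchmark. As $\rho\to1$ and $L\to\infty$, we have $C=e^\rho\int_0^Le^{(1-\rho)t}dt+O(1)$, so that
\begin{equation}\label{eq:det}
\alpha^{Det}\sim\frac{\rho-1}{e\,(1-e^{-(\rho-1)L})}.
\end{equation}
The right side is read as $1/(eL)$ when $\rho=1$.

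From now on, $sp$ is either \textit{EDF-EDT} or \textit{EDF-EAC}. Call a job \emph{hopeless} if $S>D$. The fraction of hopeless jobs is $\alpha_0=\E e^{-D}$. The next result bounds the loss ratio without requiring the stationary distribution of the queue.

\bigskip
\textit{Proposition} 2.
Let $\rho>0$, and let $G$ have finite mean. Delete the hopeless jobs. Suppose that the remaining service times can be trimmed, by a long run average of at most $\beta$ per original arrival, so that some schedule meets all their deadlines. Then
\[
\alpha_0\le\alpha_{sp}^G\le\big(\sqrt{\alpha_0}+\sqrt\beta\,\big)^2.
\]

We apply this along any sequence of pairs $(\rho,L)$ such that
\begin{equation}\label{eq:regime}
L\to\infty,\qquad\rho\to1,\qquad\rho\ge1-c\,\frac{\log\log L}{L},
\end{equation}
where $c\in[0,1)$ is fixed. Put
\[
\kappa=\rho-1+\frac{\log\log L}{L},\qquad
\xi=\Big(\log\log\frac1\kappa\Big)^{-1/2}.
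\]
Both numbers are eventually positive and tend to zero. Define a short deadline $d$ and a probability $p$ by
\begin{equation}\label{eq:d}
p=d^{-3},\qquad\rho\,p\,(1+d)e^{-d}=(1+\xi)\kappa.
\end{equation}
Then $d\sim\log(1/\kappa)$, and $d<L$ eventually.

\bigskip
\textit{Proposition} 3.
Assume \eqref{eq:regime}. Let $G$ give probability $p$ to $d$ and probability $1-p$ to any value $M\ge L$. Then
\[
\alpha_{sp}^G\sim\frac{\kappa}{\log(1/\kappa)}.
\]

\textit{Counter-example 1.}
Take $\rho=1$ and $M=L$. Thus we start from the deterministic deadline, pick a fraction of about $(\log L)^{-3}$ of the jobs at random, and cut their deadlines to about $\log L$. No deadline is lengthened, and yet \eqref{eq:det} and Proposition~3 give
\begin{equation}\label{eq:gain}
\frac{\alpha^{Det}}{\alpha_{sp}^G}\sim\frac{\log L}{e\log\log L}\longrightarrow\infty.
\end{equation}

\textit{Counter-example 2.}
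Take $M=(L-pd)/(1-p)$, so that $G$ has mean exactly $L$. Conjecture~3 of \cite{djs} asserts that $\alpha^{Det}\le\alpha_{EDF\text{-}EDT}^G$. At $\rho=1$, however, \eqref{eq:gain} holds again. More generally, for $\rho\ge1$ the right side of \eqref{eq:det} is at least $\max(\rho-1,1/L)/e$, and $\kappa/\log(1/\kappa)$ is of smaller order along every sequence satisfying \eqref{eq:regime}. Hence there are $\rho_0>1$ and $L_0$ such that the conjecture fails for all $\rho\in[1,\rho_0]$ and $L\ge L_0$. So does its analogue for \textit{EDF-EAC}.

\section{The best deadline distribution}\label{sec:best}
A more elaborate distribution could use many scales of deadlines, or place part of its mean on very rare and very long deadlines. Our main result is that this brings no further gain to first order. Let
\[
\alpha_{sp}^*=\inf\{\alpha_{sp}^G:\ G\text{ has mean at most }L\}.
\]

\textit{Proposition} 4.
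Assume \eqref{eq:regime}. Then
\[
\alpha_{EDF\text{-}EDT}^*\sim\alpha_{EDF\text{-}EAC}^*\sim\frac{\kappa}{\log(1/\kappa)}.
\]
In particular, at $\rho=1$ both are asymptotic to
\[
\frac{\log\log L}{L\log L}.
\]
The same holds if the infimum is restricted to distributions with mean exactly $L$, or to distributions on $(0,L]$.

\bigskip
\textit{EAC} guarantees the completion of every admitted job, while \textit{EDT} does not. Proposition~4 shows that, in this regime and with the best deadlines, the guarantee costs nothing to first order.

The last result shows that the restriction $c<1$ in \eqref{eq:regime} marks a real change of behaviour.

\bigskip
\textit{Proposition} 5.
Fix $b\ge0$, and let $\rho=1-b\log\log L/L$. As $L\to\infty$,
\[
\alpha^{Det}/\alpha_{sp}^*=(\log L)^{\max(1-b,\,0)+o(1)}.
\]

\section{Concluding Remarks}\label{sec:end}
The following heuristic explains the answer at $\rho=1$. With deadlines of mean $L$, the queue must shed work at a rate of about $1/L$. With the deterministic deadline it does so only when it is nearly full, and the lost jobs then have mean size about $e$. A rare short deadline $d\approx\log L$ acts as a filter that removes only jobs larger than $d$, and so sheds much more work per lost job. But the filter acts whether or not the queue is full. If it sheds work at rate $k/L$, it loses jobs at rate about $k/(L\log L)$, and it reduces the losses of the full queue by a factor of roughly $e^{-k}$. The best compromise is $k\sim\log\log L$. The main work in Proposition~4 is to show that no choice of $G$ can make the loss of large jobs respond appreciably to the backlog.

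Our counter-examples are asymptotic. We have not found the least $L$ for which the conjecture fails, and there is no conflict with the simulations in \cite{djs}. The best distribution at a fixed load other than one is not determined here. Neither is the corresponding answer for other service time distributions.

\appendices
\section{Completion thresholds}
We first describe both policies by one threshold rule. The submodular view of preemptive feasibility is classical; see \cite{sss} for a survey. The union and intersection argument in Lemma~1(a) is also standard \cite{topkis}.

Consider finitely many jobs with distinct arrival epochs $a_i$ and distinct absolute deadlines $u_i$. The \emph{window} of job $i$ is $W_i=[a_i,u_i]$. A \emph{demand} $x$ assigns an amount $x_i\ge0$ to each job, an absent job having amount zero. Below, $I$ and $J$ are compact intervals, and $U$ and $V$ are finite unions of compact intervals, possibly empty, with length $|\cdot|$. Define
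\begin{gather*}
g_x(U)=|U|-\sum_{i:\,W_i\subseteq U}x_i,\qquad\Delta(x)=-\min_Ug_x(U),\\
r_x(J)=\Delta(x)+\min_{U\supseteq J}g_x(U).
\end{gather*}
The minima are attained, because $U$ can be replaced by the union of the windows it contains, together with $J$ in the second case. The function $g_x$ is additive over the components of $U$, and it is submodular:
\[
g_x(U\cup V)+g_x(U\cap V)\le g_x(U)+g_x(V).
\]
If $x'\le x$, then $g_{x'}-g_x$ is increasing in $U$. Therefore
\begin{equation}\label{eq:sub}
g_x(U\cup V)-g_x(V)\le g_{x'}(U)-g_{x'}(U\cap V).
\end{equation}
A demand is \emph{feasible} if some preemptive schedule gives each job its amount within its window. By Horn's theorem \cite{horn}, this holds if and only if $g_x(I)\ge0$ for all intervals $I$, that is, $\Delta(x)=0$. In that case \textit{EDF} gives such a schedule.

\bigskip
\textit{Lemma} 1.
\begin{enumerate}
\item[(a)] If $x'\le x$, then $r_{x'}(J)\ge r_x(J)$.
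\item[(b)] We have $0\le r_x(J)\le|J|$. If $I\subseteq J$, then $r_x(I)\le r_x(J)\le r_x(I)+|J|-|I|$.
\item[(c)] Adding a job with window $W$ and amount $s$ to $x$ increases $\Delta$ by $(s-r_x(W))_+$.
\item[(d)] Add jobs to $x$ one at a time, with amounts $s_i$ and resulting increments $\ell_i$ of $\Delta$. If $\mathcal A$ is a collection of added jobs with windows in $J$, then $\sum_{\mathcal A}s_i\le r_x(J)+\sum_{\mathcal A}\ell_i$.
\end{enumerate}

\textit{Proof.} For (a), let $V$ minimize $g_x$, and let $U$ minimize $g_{x'}$ among sets containing $J$. The left side of \eqref{eq:sub} is at least $r_x(J)$, and the right side is at most $r_{x'}(J)$. Part (b) holds because enlarging a set increases $g_x$ by at most the added length. Adding a job lowers $g_x(U)$ by $s$ if $U\supseteq W$, and leaves it unchanged otherwise. This gives (c). It also shows that an added job with window in $J$ lowers $r(J)$ by exactly $s_i-\ell_i$. By (a), other jobs cannot raise $r(J)$. Since $r(J)$ stays nonnegative, (d) follows.\hfill$\square$

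\bigskip
Order the jobs by their \emph{index times} $t_j$, where $t_j=u_j$ for \textit{EDF-EDT} and $t_j=a_j$ for \textit{EDF-EAC}. The jobs before $j$ in this order are its \emph{predecessors}, and $x^j$ denotes the restriction of a demand $x$ to them. Let $y_i\le S_i$ be the service that job $i$ actually receives, including any service wasted before it is discarded. The demand $y$ is feasible.

\bigskip
\textit{Lemma} 2.
Under either policy, $y^j$ is determined by the predecessors of $j$. Job $j$ is completed if and only if
\[
S_j\le\theta_j:=r_{y^j}(W_j).
\]
Moreover, $y_j$ is determined by $W_j$, $S_j$ and the numbers $r_{y^j}(I)$ with $I\subseteq W_j$.

\textit{Proof.} Under \textit{EDF-EAC}, $y_i$ is $S_i$ or $0$, and is settled when $i$ arrives. If $j$ is admitted, then $y^j$ together with $j$ is feasible. Conversely, if this demand is feasible, its \textit{EDF} schedule meets all deadlines and agrees with the actual schedule up to $a_j$, so $j$ is admitted. Now apply Lemma~1(c).

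Under \textit{EDF-EDT}, the predecessors have preemptive priority over all other jobs, and are unaffected by them. For $t\in W_j$, let $F(t)$ be the amount of time in $[t,u_j]$ during which no predecessor is served. Since jobs are served only within their windows, $g_{y^j}(U)\ge F(t)$ whenever $U\supseteq[t,u_j]$. Let $t_0\le t$ be the last moment by which all predecessors that arrived strictly earlier have left. Predecessors occupy the server throughout $[t_0,t]$, and those served in $[t_0,u_j]$ have their windows in that interval. Hence $g_{y^j}([t_0,u_j])=F(t)$, and so $F(t)=r_{y^j}([t,u_j])$.

If $S_j>F(a_j)$, job $j$ cannot finish. Otherwise its remaining service time never exceeds the time still available to it, so it passes every test and finishes. Finally, $F$ determines the periods in which the server is available to $j$, and hence determines $y_j$.\hfill$\square$

\bigskip
\textit{Lemma} 3.
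Let $\mathcal P$ be a finite family of jobs with service times $S=(S_i)$, and let $W$ be an interval. Let $V$ minimize $g_S$ among sets containing $W$, and let $J=[t,t']$ be the component of $V$ containing $W$.
\begin{enumerate}
\item[(a)] Run either policy on a subfamily $\mathcal Q\subseteq\mathcal P$ that includes all jobs of $\mathcal P$ with windows in $J$, and let $y$ be the service received. Then $r_y(W)$ does not depend on $\mathcal Q$.
\item[(b)] If $S^-$ is the restriction of $S$ to the jobs with $u_i\le t'$, then $r_{S^-}(J)\le r_S(J)=r_S(W)$.
\end{enumerate}

\textit{Proof.} Let $x\le S$ be feasible. For every $U$, the choice of $V$ and \eqref{eq:sub} give
\[
g_x(U)-g_x(U\cap V)\ge g_S(U\cup V)-g_S(V)\ge0.
\]
Also $g_x(U\cap V)\ge g_x(U\cap J)$, since $g_x$ is nonnegative and additive over components. Thus, for $I\subseteq J$, the minimum defining $r_x(I)$ may be restricted to subsets of $J$. It therefore depends only on the $x_i$ with $W_i\subseteq J$. By Lemma~2 and induction along the order, the amounts $y_i$ with $W_i\subseteq J$ do not depend on $\mathcal Q$. This proves (a).

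The equality in (b) holds because $W\subseteq J\subseteq V$. Let $V_1=V\cap(-\infty,t']$ and $V_2=V\setminus V_1$. Choose a minimizer $U\subseteq(-\infty,t']$ of $g_{S^-}$. Then
\[
-\Delta(S)\le g_S(U\cup V_2)=-\Delta(S^-)+g_S(V_2).
\]
Hence $r_{S^-}(J)\le g_S(V_1)+\Delta(S^-)\le g_S(V)+\Delta(S)=r_S(W)$.\hfill$\square$

\bigskip
We now return to the queue, with arrivals on the whole real line. For either choice of index time, the points $t_j$ with marks $(D_j,S_j)$ form a marked Poisson process of rate $\rho$. The components of the union of all windows are the busy periods of an $M/G/\infty$ queue. We call them \emph{clusters}. Since $\E D<\infty$, the number of jobs in a cluster has finite mean. Each policy treats the clusters separately. By the renewal reward theorem, long run averages over jobs equal expectations for a typical job (Palm expectations), which we write without a job index. The number $r_x(J)$ is computed from the finitely many clusters that meet $J$, and including further clusters does not change it.

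For a stationary demand $x\le S$, put
\[
\ell_j=\big(x_j-r_{x^j}(W_j)\big)_+.
\]
By Lemma~1(c), the sum of the $\ell_j$ over a cluster is the value of $\Delta(x)$ for that cluster, whichever of the two orders is used. If $\tilde x\le x$ is feasible, this value is at most the sum of $x_j-\tilde x_j$ over the cluster. Therefore, in either order,
\begin{equation}\label{eq:trim}
\E\ell\le\text{long run average of }(x_j-\tilde x_j).
\end{equation}

\section{Proofs of propositions}
\textit{Proof of Proposition 1.} Let $Z$ be the stationary workload under \textit{FCFS-EAC}. An arrival is admitted when $Z+S\le D$. Put $\bar G=1-G$ and
\[
\sigma(w)=\Prob(w+S\le D)=\int_w^\infty e^{w-t}\bar G(t)\,dt,
\]
so that $\sigma'=\sigma-\bar G$ almost everywhere. The density of $Z+S$ is $f(w)=e^{-w}\E[e^Z;Z<w]$, and the loss ratio is $\alpha=\int_0^\infty Gf$. Equating the rates of downward and upward crossings of a level $w>0$ shows that $Z$ has density $\rho\sigma(w)f(w)$ there. Hence $f'=(\rho\sigma-1)f$. As $\sigma$ is integrable, $f(w)\to0$ when $w\to\infty$. Define
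\begin{gather*}
\psi(t,w)=\exp\{(1-\rho)t+\rho(1-\sigma(w))(1-e^{-t})\},\\
\tau(w)=\int_0^w\bar G,\qquad\varphi(w)=\int_0^{\tau(w)}\psi(t,w)\,dt.
\end{gather*}
Then $\varphi(0)=0$, and $0\le\varphi\le C$ because $\tau\le L$. We have
\begin{gather*}
\varphi'=\bar G\,\psi(\tau,w)+\rho(\bar G-\sigma)\int_0^\tau(1-e^{-t})\psi\,dt,\\
\psi(\tau,w)=1+\int_0^\tau\{1-\rho+\rho(1-\sigma)e^{-t}\}\psi\,dt.
\end{gather*}
Combining these gives
\begin{align*}
\varphi'+(\rho\sigma-1)\varphi&=\bar G-G\int_0^\tau(1-\rho\sigma e^{-t})\psi\,dt\\
&\ge1-(1+C)G.
\end{align*}
Multiply by $f$ and integrate. The left side becomes $\int(\varphi f)'=0$, so $\alpha\ge1/(1+C)$. For the deterministic deadline, $\sigma=0$ and $\tau=L$ wherever $G>0$, and equality holds throughout.\hfill$\square$

\bigskip
\textit{Proof of Proposition 2.} Hopeless jobs are lost, which gives the lower bound. They receive no service under either policy, so $y\le x$, where $x_j=S_j\ind\{S_j\le D_j\}$. Put $r_j=r_{x^j}(W_j)$ and $z_j=D_j-r_j$. By Lemma~1, $\theta_j\ge r_j$ and $z_j\ge0$. The service time $S_j$ is independent of $(D_j,r_j)$. Thus Lemma~2 and \eqref{eq:trim} give
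\begin{gather*}
\alpha_{sp}^G\le\E e^{-r}=\E[e^{-D}e^z],\\
\beta\ge\E[(S-r)_+;S\le D]=\E[e^{-D}(e^z-1-z)].
\end{gather*}
Since $z^2\le2(e^z-1-z)$, the Cauchy--Schwarz inequality yields $\E[e^{-D}z]\le\sqrt{2\alpha_0\beta}$. Hence $\alpha_{sp}^G\le\alpha_0+\sqrt{2\alpha_0\beta}+\beta$, which implies the upper bound.\hfill$\square$

\bigskip
In the remaining proofs, $\Lambda=\log L$ and $K=\log\log L$. Under \eqref{eq:regime} we have $\kappa\ge(1-c)K/L$, and so $|\rho-1|=O(\kappa)$.

\bigskip
\textit{Proof of Proposition 3.} By \eqref{eq:d},
\[
\alpha_0=pe^{-d}+(1-p)e^{-M}\sim pe^{-d}\sim\kappa/d.
\]
By Proposition~2, it suffices to find a trimming with $\beta=o(\kappa/d)$. Let $x_j=S_j\ind\{S_j\le D_j\}$, and call a job short if $D_j=d$ and long otherwise.

We use two stationary finite dams. A dam drains at a constant rate while nonempty, accepts as much of each input as fits, and spills the rest. Dam~1 has drain rate $1/d$ and capacity $d$, and is offered $x_j$ when a short job arrives. Dam~2 has drain rate one and capacity $R=L-L/d-d$. It is offered $x_j$ when a short job arrives and $S_j$ when a long job arrives. Let $\tilde x_j$ be the minimum of $x_j$ and the amounts accepted by the dams to which job $j$ is offered. Then $x_j-\tilde x_j$ is at most the total spill caused by $j$.

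The demand $\tilde x$ is feasible. To see this, take $I=[t,t']$. If $|I|<d$, then $I$ contains no window. If $d\le|I|<L$, it contains only windows of short jobs arriving in $[t,t'-d]$, and Dam~1 limits their total to $d+(|I|-d)/d\le|I|$. If $|I|\ge L$, a job with window in $I$ either arrives in $[t,t'-L]$, or is short and arrives in $(t'-L,t']$. The two dams limit the total to $(R+|I|-L)+(d+L/d)=|I|$.

The content $Z\le d$ of Dam~1 is dominated by the workload of an $M/M/1$ queue with load $q=\rho pd=\rho/d^2$. Hence $\Prob(Z>v)\le qe^{-(1-q)v}$. A short job spills nothing when $Z=0$, so its mean spill is at most
\[
\E[e^{Z-d};Z>0]\le e^{-d}q(1+de^{qd})=o(e^{-d}).
\]
Thus Dam~1 spills $o(pe^{-d})=o(\kappa/d)$ per arrival.

Now let $Z$ be the content of Dam~2, $X$ a typical input, and $s$ the spill per unit time. By \eqref{eq:d}, $\rho\E X=1-k$, where $k=K/L+\xi\kappa$. Conservation of work gives $\Prob(Z=0)=k+s$. Put $\gamma=k/(\rho+k)$. Since $X\le S$,
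\[
\rho\E(e^{\gamma X}-1)\le\gamma(1-k)+\frac{\rho\gamma^2}{1-\gamma}=\gamma.
\]
Also $e^{\gamma\min(w,R)}\le e^{\gamma w}-\gamma e^{\gamma R}(w-R)_+$ for all $w$. The mean drift of $e^{\gamma Z}$ is zero, so
\begin{align*}
0&=-\gamma\E[e^{\gamma Z};Z>0]+\rho\E[e^{\gamma\min(Z+X,R)}-e^{\gamma Z}]\\
&\le\gamma(k+s)-\gamma e^{\gamma R}s.
\end{align*}
Hence $s\le k/(e^{\gamma R}-1)$. Now $k\ge(1+(1-c)\xi)K/L$, while $k$, $|\rho-1|$, $1/d$ and $d/L$ are all $o(\xi)$. Also $\xi K\to\infty$, because $1/\kappa\le L$ eventually. It follows that $\gamma R-K\to\infty$, and $s=o(k/\Lambda)$. As $k=O(\kappa)$ and $d=O(\Lambda)$, this is $o(\kappa/d)$.\hfill$\square$

\bigskip
For the lower bounds, write $\alpha=\alpha_{sp}^G$ and
\[
m=\E[S;\text{ the job is lost}].
\]
Completed jobs cannot use more than the whole server, so $\rho(1-m)\le1$. Also $m\le\alpha v+\E(S-v)_+$ for every $v\ge0$, and we may take $v=\log(1/\alpha)$. Thus
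\begin{equation}\label{eq:m}
\rho m\ge\rho-1,\qquad m\le\alpha\,(1+\log(1/\alpha)).
\end{equation}

\textit{Lemma} 4.
Fix $b>0$. Consider a sequence of systems with $L\to\infty$, in which $G$ has mean at most $L$, $|\rho-1|=O(K/L)$, and
\[
\rho m\le\rho-1+bK/L.
\]
Then $\alpha\ge\Lambda^{-b-o(1)}/L$.

\textit{Proof.} Note that $m=O(K/L)$. Set
\[
h=3\Lambda,\qquad B=K^2,\qquad T=L\Lambda,\qquad H=\frac{L^2}{bK}.
\]
Write $\epsilon_L$ for any quantity that is $O(\Lambda^{-n})$ for every fixed $n$, such as $B^2e^{-B}$. Let $\ell_j$ be the increments of $\Delta$ for the full demand $S$. The completed jobs form a feasible demand, so \eqref{eq:trim} gives $\E\ell\le m$ in either order.

\smallskip
{\sc Step 1.} \emph{Long intervals are rarely almost full.} Let $A_t$ be the event that $r([t-T,t])\le h+1$, where $r$ is computed for the demand $S$ restricted to the jobs with $u_i\le t$. We claim that
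\begin{equation}\label{eq:A}
\Prob(A_0)=O(hm).
\end{equation}
Let $N_0$ be the total service time of the jobs with $0<u_i\le h^2$ and $D_i\le T$. Their windows lie in $[-T,h^2]$. Add all jobs with $0<u_i\le h^2$ in deadline order. By Lemma~1(b) and (d),
\[
(N_0-h^2-h-1)_+\,\ind_{A_0}\le\sum_{0<u_i\le h^2}\ell_i.
\]
The right side has mean at most $\rho h^2m$. The compound Poisson variable $N_0$ is independent of $A_0$. Markov's inequality gives $G(T)\ge1-1/\Lambda$, so $N_0$ has mean $h^2+O(h)$ and variance asymptotic to $2h^2$. By the central limit theorem, $\E(N_0-h^2-h-1)_+$ is at least a positive constant times $h$. This proves \eqref{eq:A}.

\smallskip
{\sc Step 2.} \emph{Small thresholds are rarely caused by distant jobs.} For each job $j$, apply Lemma~3 with $W=W_j$, taking for $\mathcal P$ the predecessors of $j$ in its cluster. Choose $V$ to be a union of $W_j$ and windows of these jobs, breaking ties by a fixed translation invariant rule. Let $J_j$ be the resulting component. Call $j$ \emph{bad} if
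\[
r_{S^j}(W_j)\le h\quad\text{and}\quad|J_j|>T.
\]
This event is independent of $S_j$. We claim that
\begin{equation}\label{eq:bad}
\Prob(\text{bad})=O(h^2m).
\end{equation}

Under \textit{EDF-EDT}, $J_j$ ends at $u_j$. If $j$ is bad, Lemmas~3(b) and~1(b) give $r_{S^j}([u_j-T,u_j])\le h$. The predecessors of a typical job form a Poisson process, so $\Prob(\text{bad})\le\Prob(A_0)$.

Under \textit{EDF-EAC}, put a bad job with $J_j=[t,t']$ in the group numbered $n=\lceil t'\rceil$. By Lemma~3(b), $r(J_j)\le h$ already for the predecessors with deadlines at most $t'$. Since $[n-T,n]\subseteq[t,n]$, Lemma~1(a) and (b) show that $A_n$ occurs. Thus group $n$ is empty outside $A_n$.

Each group is finite. Let $j$ be the first member of group $n$ to arrive, with $J_j=[t,t']$. All members have their windows in $[t,n]$, and $r_{S^j}([t,n])\le h+1$. By Lemma~1(d), applied in arrival order, their total service time is at most $h+1$ plus the sum of their $\ell_i$. Taking averages per unit time, we obtain
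\[
\rho\,\E[S;\text{bad}]\le(h+1)\Prob(A_0)+\rho m.
\]
By independence, $\E[S;\text{bad}]=\Prob(\text{bad})$, and \eqref{eq:bad} follows.

\smallskip
{\sc Step 3.} \emph{The work in large lost jobs is concentrated.} Let
\[
Y=\sum_{0\le t_j\le H}S_j\ind\{S_j>B,\ S_j>\theta_j\}.
\]
Then $\E Y\le\rho mH=O(L)$. We show that
\begin{equation}\label{eq:Y}
\E(Y-\rho mH)_+\le L\epsilon_L.
\end{equation}
For each $j$, run the policy on only those predecessors whose windows lie in $[t_j-T,t_j+T]$. Let $y'$ be the service they receive, and put $\theta_j'=r_{y'}(W_j)$. If $j$ is not bad, then $\min(\theta_j,h)=\min(\theta_j',h)$. Indeed, if $r_{S^j}(W_j)>h$, both thresholds exceed $h$ by Lemma~1(a). Otherwise $J_j\subseteq[t_j-T,t_j+T]$, and they are equal by Lemma~3(a).

Define $Y'$ in the same way as $Y$, with $\theta_j'$ in place of $\theta_j$. The summands for $j$ can differ only if $S_j>h$, or if $j$ is bad and $S_j>B$. By \eqref{eq:bad},
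\begin{align*}
\E|Y-Y'|&\le\rho H\{(1+h)e^{-h}+\Prob(\text{bad})(1+B)e^{-B}\}\\
&\le L\epsilon_L.
\end{align*}
In particular, $\E Y'=O(L)$.

Cut $[0,H]$ into consecutive blocks of length $T$, the last possibly shorter. Let $Y_k'$ be the contribution of block $k$ to $Y'$. It depends only on marked points with index times in that block or in the preceding $T$ time units. Hence the contributions of nonadjacent blocks are independent, and $\operatorname{Var}Y'\le3\sum_k\E(Y_k')^2$.

Let $Z_k$ be the total service time of all jobs in block $k$ with $S_j>B$. Since $0\le Y_k'\le Z_k$,
\[
\E(Y_k')^2\le\E[Y_k'Z_k]\le\E Y_k'\,\E Z_k+\tfrac12\E(Y_k')^2+\tfrac12\operatorname{Var}Z_k.
\]
Thus $\E(Y_k')^2\le2\E Y_k'\,\E Z_k+\operatorname{Var}Z_k$. Here
\begin{gather*}
\E Z_k\le\rho T(1+B)e^{-B}\le L\epsilon_L,\\
\sum_k\operatorname{Var}Z_k=\rho H(B^2+2B+2)e^{-B}\le L^2\epsilon_L.
\end{gather*}
Therefore $\operatorname{Var}Y'\le L^2\epsilon_L$. The left side of \eqref{eq:Y} is at most $\E|Y-\E Y|\le2\E|Y-Y'|+\sqrt{\operatorname{Var}Y'}$, which proves \eqref{eq:Y}.

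\smallskip
{\sc Step 4.} \emph{A surge of work forces the loss of small jobs.} Let $N$ be the total service time of the jobs with windows in $[0,H]$. The completed ones account for at most $H$, and the lost ones with $S_j>B$ for at most $Y$. The expected number of lost jobs with index time in $[0,H]$ is $\rho H\alpha$. Hence, by \eqref{eq:Y},
\begin{equation}\label{eq:surge}
\begin{split}
\rho HB\alpha&\ge\E(N-H-Y)_+\\
&\ge\E(N-H-\rho mH)_+-L\epsilon_L.
\end{split}
\end{equation}
The variable $N$ is a Poisson sum of unit exponentials. Its mean is $\nu=\rho\E(H-D)_+\in[\rho(H-L),\rho H]$, and its variance is $2\nu\sim2H$. By hypothesis,
\[
H+\rho mH\le\rho H+L\le\nu+(1+\rho)L.
\]
Put $z=((1+\rho)L+\sqrt H)/\sqrt{2\nu}$. Then $z^2/2\sim L^2/H=bK$, so the standard normal tail at $z$ is $\Lambda^{-b+o(1)}$. The Berry--Esseen error for $N$ is $O(H^{-1/2})$, which is of smaller order. Therefore
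\begin{align*}
\E(N-H-\rho mH)_+&\ge\sqrt H\;\Prob\big(N\ge\nu+z\sqrt{2\nu}\big)\\
&=L\Lambda^{-b+o(1)}.
\end{align*}
Since $\rho HB=L^2\Lambda^{o(1)}$, the lemma follows from \eqref{eq:surge}.\hfill$\square$

\bigskip
\textit{Proof of Proposition 4.} Proposition~3, with $M=L$ or $M=(L-pd)/(1-p)$, gives the upper bound for all three classes of distributions. Suppose that the lower bound fails. Then there are a fixed $\eta\in(0,1/2)$ and a subsequence along which some distributions with mean at most $L$ satisfy
\[
\alpha\le(1-2\eta)\frac{\kappa}{\log(1/\kappa)}.
\]
The function $\alpha(1+\log(1/\alpha))$ is increasing on $(0,1]$. Hence \eqref{eq:m} gives, eventually,
\[
\rho-1\le\rho m\le(1-\eta)\kappa.
\]
Since $\rho-1=\kappa-K/L$, it follows that $\kappa\le K/(\eta L)$. Thus $|\rho-1|=O(K/L)$ and $\alpha\le\Lambda^{-1+o(1)}/L$. Moreover,
\[
\rho m-(\rho-1)\le K/L-\eta\kappa\le bK/L,
\]
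where $b=1-\eta(1-c)\in(0,1)$. Lemma~4 now gives $\alpha\ge\Lambda^{-b-o(1)}/L$, a contradiction.\hfill$\square$

\bigskip
\textit{Proof of Proposition 5.} By \eqref{eq:det}, $\alpha^{Det}=\Lambda^{-b+o(1)}/L$. If $b<1$, Proposition~4 gives $\alpha_{sp}^*=\Lambda^{-1+o(1)}/L$, as required.

Let $b\ge1$. Clearly $\alpha_{sp}^*\le\alpha^{Det}$. Suppose that, for a fixed $\eta>0$, some distributions with mean at most $L$ satisfy $\alpha\le\Lambda^{-b-2\eta}/L$ along a subsequence. Then $m=o(1/L)$ by \eqref{eq:m}. Lemma~4 applies with $b+\eta$ in place of $b$, and gives $\alpha\ge\Lambda^{-b-\eta-o(1)}/L$, a contradiction. Hence $\alpha_{sp}^*=\Lambda^{-b+o(1)}/L$.\hfill$\square$

\end{document}
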